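# The Price of Independence: Sharp Guarantees for Generative Curation with Independent Qualitative Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative curation, a decision-maker receives $m$ independent draws from one policy and keeps the best. We determine how much this format loses, for large $m$, against the best hand-picked portfolio of $m$ actions. Suppose desirability is a known nonnegative score plus an arbitrary linear combination of independent mean-zero factors, with laws from a fixed finite family. If one factor tail is regularly varying with index $\alpha>1$ and none is heavier in mean excess, the worst-case fraction of value retained by the best policy converges to $(1-1/e)^{1/\alpha}$. For light tails it converges to one. The same constant is the limit of efficient computation. When the actions are listed explicitly and the factors can be sampled efficiently, an algorithm built on independent sampling comes within any $\varepsilon$ of it. Unless P = NP, no polynomial-time algorithm exceeds it by a fixed margin. For Gaussian desirability with arbitrary mean and covariance, the loss is at most $(\log\frac{e}{e-1}+o(1))/(2\log m)$ times the largest Gaussian width of a portfolio, and white noise attains this bound.

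## 1. Introduction

A random portfolio can waste a reviewer's attention. Independent draws may repeat one plan and omit another, while a planner who chooses the alternatives jointly can avoid both faults. Sampling is nevertheless attractive, because one generator is easier to train and deploy than a search over all portfolios.

Li and Zhu (2024) formalize the sampling approach as *generative curation*. Desirability is a known score plus an unobserved residual, and the planner seeks the policy whose best of $m$ draws has the highest expected desirability. Their analysis leaves two matters open. Independent draws are adopted for tractability, and their cost is not measured. The residual is modeled as Gaussian, which, as their discussion notes, leaves little room for outliers.

The question studied here is: *How much does a planner lose by sampling independently, and could any efficient method lose less?* The answer turns on outliers.

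Existing theory gives a coarse answer. The expected maximum is submodular, so sampling retains asymptotically at least $1-1/e\approx63\%$ of the optimum. For unrestricted residuals this constant cannot be improved. The examples that show this need not resemble the usual description of preferences, in which actions have features and the decision-maker gives the features independent random weights.

We solve the problem for this description, with any number of actions and features and with arbitrary feature values. As $m$ grows, the worst case depends only on the tail index $\alpha$ of the weights (Table 1). Sampling can miss a fraction $1/e$ of the ideal portfolio, and we show that the resulting loss has elasticity at most $1/\alpha$.

**Table 1.** Limiting worst-case fraction $(1-1/e)^{1/\alpha}$ retained by independent sampling.

| Factor law | Student $t_{1.5}$ | $t_2$ | $t_3$ | $t_5$ | $t_{10}$ | Gaussian, Gumbel, lognormal, bounded |
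|---|---|---|---|---|---|---|
| Fraction | 0.737 | 0.795 | 0.858 | 0.912 | 0.955 | 1 |

The paper makes three contributions.

1. **The exact price of independence.** For nonnegative scores and independent factors from a fixed finite family of laws with attained tail index $\alpha$, the limiting worst-case ratio is $(1-1/e)^{1/\alpha}$ (Theorem 1).
2. **The sharp Gaussian rate.** For every score function and every kernel with variances at most $\sigma^2$, the loss is at most $(\log\frac e{e-1}+o(1))\,\sigma/\sqrt{2\log m}$. The constant is best possible (Theorem 2).
3. **Optimality among efficient algorithms.** In the setting of Theorem 1, with listed actions and efficiently samplable factors, $(1-1/e)^{1/\alpha}$ is also the approximation threshold for choosing a deterministic portfolio (Theorem 3).

Thus, for large portfolios and under standard complexity assumptions, no efficient method has a better worst-case ratio than independent sampling.

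## 2. Related work

**Generating alternatives.** Presenting several strong solutions is a long-standing practice in planning (Brill et al. 1982). Li and Zhu (2024) connect its value to Gaussian width, observe that their qualitative objective is concave in the policy, and identify optimal policies for several kernels. We work with their exact objective rather than its local surrogate, and compare policies with unrestricted portfolios.

**Maximizing an expected maximum.** The constant $1-1/e$ arises as the greedy guarantee (Nemhauser et al. 1978), the correlation gap (Agrawal et al. 2012), and the hardness threshold for coverage (Feige 1998). Kleinberg and Raghu (2018) obtain the greedy guarantee and NP-hardness for dependent random variables. Optimizing directly over a sampling distribution is the convex rounding of Dughmi et al. (2011). When the values of the *actions* are independent, approximation schemes exist (Mehta et al. 2020, Segev and Singla 2021). Here only the factors are independent, and actions may share them in any pattern. We know of no earlier guarantee above $1-1/e$ for this class.

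**Extreme values and Gaussian suprema.** For i.i.d. action values, the role of the tail index is classical (Resnick 1987), and Gabaix et al. (2016) use it to study markups. Our results show that the i.i.d. case is asymptotically the worst over all loadings. De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum using few indices, but they add constants to the retained values, which a planner cannot do.

**Techniques.** Lemma 1 adapts the Hellinger-process criterion for contiguity (Jacod and Shiryaev 2003, Chapter V). It is close in spirit to the structure theorems for low-influence events of Friedgut and Bourgain (Friedgut 1999) and Hatami (2012). Lemma 4 uses the stopping argument of Hoffmann-Jørgensen (1974). The Gaussian proof builds on the link between noise sensitivity and near-maximizers (Chatterjee 2014). The passage from coverage to set cover follows Feige (1998).

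## 3. Generative Curation with Independent Qualitative Factors

### 3.1. Problem setup

Let $\mathcal A$ be a finite set of actions. Action $a$ has desirability $\ell(a)=Y(a)+U(a)$, where the score $Y$ is known and the residual $U$ has mean zero. The decision-maker selects the best action offered, so a nonempty portfolio $S$ has value
$$f(S)=\mathbb E\max_{a\in S}\ell(a).$$
We compare
$$V_m=\max_{|S|\le m}f(S)\qquad\text{with}\qquad F_m=\max_\pi\ \mathbb E f(\{A_1,\dots,A_m\}),\quad A_1,\dots,A_m\overset{\text{i.i.d.}}{\sim}\pi .$$
Clearly $F_m\le V_m$. A planner who admits only quantitatively competitive actions takes $\mathcal A$ to be the set of those actions.

**Assumption 1 (Independent factors).** *The score satisfies $Y\ge0$, and*
$$U(a)=\sum_{j=1}^d x_j(a)\,\xi_j .$$
*The loadings $x_j(a)$ are arbitrary real numbers. The factors $\xi_j$ are independent, with laws in a fixed finite family $\mathcal L$ of nondegenerate mean-zero laws.*

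The condition $Y\ge0$ fixes the origin from which ratios are measured. Shifting so that $\min Y=0$ makes them ratios of gains over the lowest score. Every Gaussian process on $\mathcal A$ has this form, as does a Gaussian process plus independent outlier factors.

**Assumption 2 (Tail index).** *There is $\alpha\in(1,\infty]$ such that, whenever $\zeta$ or $-\zeta$ has its law in $\mathcal L$,*
$$\limsup_{z\to\infty}\frac{\mathbb E(\zeta-z)_+}{\mathbb E[\zeta;\,\zeta>z]}\le\frac1\alpha,\qquad\text{with }0/0=0 .$$

We call $\alpha$ *attained* if $\alpha=\infty$, or if $\mathbb P(\zeta>z)$ is regularly varying with index $-\alpha$ for one such $\zeta$. For a regularly varying tail, the ratio above tends to $1/\alpha$ by Karamata's theorem. Student's law with $\alpha>1$ degrees of freedom is an example. Centered Gaussian, Laplace, Gumbel, lognormal and bounded laws have $\alpha=\infty$.

### 3.2. The Price of Independence

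Let $\mathcal R_m$ be the infimum of $F_m/V_m$ over all instances of Assumption 1 with $V_m>0$. The infimum ranges over the action set, the scores, the number of factors and the loadings.

**Theorem 1 (Price of independence).** *Under Assumptions 1 and 2,*
$$\liminf_{m\to\infty}\mathcal R_m\ \ge\ (1-1/e)^{1/\alpha}.$$
*If $\alpha$ is attained, then $\mathcal R_m$ converges to $(1-1/e)^{1/\alpha}$.*

Appendix B contains the proof. The limit is approached by $m$ actions with equal scores and i.i.d. residuals. The content of the theorem is that no pattern of shared factors is asymptotically worse.

The proof rests on a bound for the value of individual recommendations. For $|S|\ge2$ and $a\in S$, define the margin, winning probability and marginal value
$$h_a=\ell(a)-\max_{b\in S\setminus\{a\}}\ell(b),\qquad p_a=\mathbb P(h_a>0),\qquad \Delta_a(S)=\mathbb E(h_a)_+=f(S)-f(S\setminus\{a\}).$$

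**Proposition 1 (Marginal value of rare winners).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $p>0$, depending only on $\varepsilon$, $\alpha$ and $\mathcal L$, such that every portfolio with $|S|\ge2$ satisfies*
$$\sum_{a\in S:\ p_a\le p}\Delta_a(S)\ \le\ \Big(\frac1\alpha+\varepsilon\Big)f(S).$$

Appendix A contains the proof, which separates two ways for an action to win rarely. If many factors must cooperate, the action wins by a negligible margin. If a single factor is decisive, the margin is controlled by that factor's excess over a threshold, which Assumption 2 bounds.

At most $1/p$ actions are not rare winners, and a policy can secure them with a small share of its draws. If each remaining action is kept with probability $q$, Proposition 1 bounds the elasticity of the portfolio's value in $q$ by about $1/\alpha$. Integrating from $q=1$ down to $q=1-1/e$ gives Theorem 1.

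## 4. The Sharp Rate for Gaussian Processes

For Gaussian residuals, Theorem 1 says that the relative loss vanishes. A different argument gives its exact order and constant. Let $W_m=\max_{|S|\le m}\mathbb E\max_{a\in S}U(a)$ be the largest Gaussian width of a portfolio.

**Theorem 2 (Gaussian price of independence).** *There is a universal sequence $\varepsilon_m\to0$ such that, for $m\ge2$, every mean-zero Gaussian process $U$ on $\mathcal A$ and every score $Y$ satisfy*
$$V_m-F_m\ \le\ \Big(\log\frac e{e-1}+\varepsilon_m\Big)\frac{W_m}{2\log m}.$$
*In particular, if $\operatorname{Var}U(a)\le\sigma^2$ for all $a$, then*
$$V_m-F_m\ \le\ \Big(\log\frac e{e-1}+\varepsilon_m\Big)\frac{\sigma}{\sqrt{2\log m}}.$$
*White noise on $m$ actions with equal scores attains both bounds up to a factor $1+o(1)$.*

Appendix C contains the proof. The bounds do not involve the spread of $Y$, so they cover every trade-off between quantitative quality and diversity. They extend to infinite action sets by restriction to a nearly optimal portfolio. The curation gain can grow like $\sigma\sqrt{2\log m}$, while the cost of sampling tends to zero in absolute terms.

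## 5. Computation and Its Limits

Under heavy tails, sampling can lose a constant fraction of the value. We now ask whether an efficient algorithm that chooses the actions jointly can recover it. An instance lists the actions with rational scores and loadings, the law of each factor, and $m$. The cases $m=1$ and $m\ge|\mathcal A|$ are trivial.

**Algorithm 1 (Generative curation from simulated residuals).**

1. Subtract the loadings of one action from those of all actions.
2. Simulate $T$ factor vectors, and let $\hat f(S)$ be the sample average of $\max_{a\in S}\ell(a)$.
3. If $m<m_0$, return a maximizer of $\hat f$ over $|S|\le m$, found by enumeration.
4. Otherwise, maximize $\mathbb E\hat f(\{A_1,\dots,A_m\})$ over policies by the Frank–Wolfe method, and return $m$ independent draws from the resulting policy.

**Theorem 3 (Approximation threshold).** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon>0$.*

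1. ***Achievability.*** *Suppose each law in $\mathcal L$ can be sampled with mean absolute error $\tau$ in time polynomial in $1/\tau$. With a constant $m_0$ and polynomial $T$, Algorithm 1 runs in polynomial time, and for every $m$ its output satisfies*
$$\mathbb Ef(S)\ge\big((1-1/e)^{1/\alpha}-\varepsilon\big)V_m .$$
2. ***Hardness.*** *Suppose $\alpha$ is finite and attained. No polynomial-time algorithm guarantees the ratio $(1-1/e)^{1/\alpha}+\varepsilon$ unless $\mathrm P=\mathrm{NP}$, and no randomized one does so in expectation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $Y=0$ and all nonzero loadings are equal.*

Appendix D contains the proof. For $\alpha=\infty$, the first statement is a polynomial-time approximation scheme. As $\alpha$ ranges over $(1,\infty)$, every number between $1-1/e$ and $1$ occurs as the threshold.

## 6. Discussion

For independent factors with an attained tail index, that index determines both the price of independent sampling and the limit of efficient portfolio selection. With light tails, large sampled portfolios are nearly optimal. With power-law tails they can lose a constant fraction, but every efficient method faces the same worst-case ratio.

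Theorems 1 and 2 are asymptotic in $m$, and the proofs give slow convergence. For $m=2$, two i.i.d. actions with zero scores already have ratio $1/2$. We do not know whether white noise is the worst Gaussian instance for each fixed $m$.

The family of laws must be fixed as $m$ grows. With $m$ i.i.d. centered Bernoulli$(m^{-2})$ residuals, the ratio tends to $1-1/e$ although each law is bounded. When $\alpha$ is finite but not attained, we prove the guarantee without proving that it is tight. Finally, Algorithm 1 is polynomial in the number of listed actions, and implicit combinatorial action sets require further work.

## Appendix A. Proof of Proposition 1

Write $\eta=1/\alpha$. Let $\xi'$ be an independent copy of $\xi=(\xi_1,\dots,\xi_d)$. Let $\xi_{-j}$ omit coordinate $j$, and let $\xi^{(j)}$ replace it by $\xi_j'$. For a function $u$ of the factors, put
$$\mathcal E(u)=\sum_j\mathbb E\big(u(\xi)-u(\xi^{(j)})\big)^2 .$$

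Fix distinct $a_0,a_1\in S$. Subtracting $U(a_0)$ from every action changes neither $f$ nor the margins, so we may assume $x(a_0)=0$. If $f(S)=0$ there is nothing to prove, so we rescale to $f(S)=1$. Since $Y\ge0$, all $a,b\in S$ then satisfy
$$0\le Y(a)\le1,\qquad \mathbb E\max_SU\le1,\qquad \mathbb E|U(a)-U(b)|=2\,\mathbb E\max\{U(a),U(b)\}\le2. \tag{1}$$
Let $A^*$ and $B^*$ be the best and second-best actions, with ties broken by a fixed order. The winning margin is $g=\ell(A^*)-\ell(B^*)=\sum_a(h_a)_+$. The events $C_a=\{h_a>0\}$ are disjoint.

The first lemma holds on any product space. It says that a function of small energy supported on a rare event has most of its mass where some single coordinate is decisive.

**Lemma 1.** *Let $C$ be an event, $0\le u\le\mathbf 1_C$, $\delta>0$ and $\Lambda\ge1$. Let $\mathcal N$ be the event that $\mathbb P(C\mid\xi_{-j})>\delta$ for every $j$. Then*
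$$\mathbb E[u^2;\mathcal N]\le\frac{\mathbb P(C)}{\delta\Lambda}+\frac{2\mathcal E(u)+4\mathbb P(C)}{\Lambda}+e^{4\Lambda^2}\,\mathbb P(C)^2 .$$

*Proof.* Assume $\mathbb P(C)>0$. Let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$ and $Q_j=\mathbb P(C\mid\mathcal F_j)$. Put $L_j=Q_j/Q_{j-1}$, with $L_j=1$ if $Q_{j-1}=0$, so that $\mathbb E[L_j\mid\mathcal F_{j-1}]=1$. Define
$$\kappa_j=\mathbb E\big[(\sqrt{L_j}-1)^2\mid\mathcal F_{j-1}\big],\qquad\kappa=\sum_j\kappa_j,\qquad\tau=\min\{j:L_j>\Lambda\},$$
with $\tau=\infty$ if there is no such $j$. Three cases give the three terms.

*Case $\tau<\infty$.* By independence, $\mathbb E[\mathbb P(C\mid\xi_{-j})\mid\mathcal F_j]=Q_{j-1}$. Markov's inequality gives
$$\mathbb P(\mathcal N,\tau=j)\le\frac{\mathbb E[Q_{j-1};\tau=j]}\delta\le\frac{\mathbb E[Q_j;\tau=j]}{\delta\Lambda}=\frac{\mathbb P(C,\tau=j)}{\delta\Lambda}.$$
Summing over $j$ gives the first term.

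*Case $\kappa>\Lambda$.* Let $Z_j=\mathbb E[u^2\mid\mathcal F_j]$ and $r_j=\sqrt{Z_j/Q_j}\in[0,1]$, with $r_j=0$ if $Q_j=0$. Then
$$\sqrt{Z_{j-1}}\,(\sqrt{L_j}-1)=\big(\sqrt{Z_j}-\sqrt{Z_{j-1}}\big)-(r_j-r_{j-1})\sqrt{Q_j}. \tag{2}$$
Given $\mathcal F_j$, the conditional $L^2$ norms of $u(\xi)$ and $u(\xi^{(j)})$ are $\sqrt{Z_j}$ and $\sqrt{Z_{j-1}}$. The triangle inequality therefore gives $\sum_j\mathbb E(\sqrt{Z_j}-\sqrt{Z_{j-1}})^2\le\mathcal E(u)$.

Write $\mathbb E_C$ for expectation given $C$. Under this law $r_j^2$ is a martingale, so $r_j$ is a supermartingale and
$$\mathbb E_C(r_j-r_{j-1})^2=2\,\mathbb E_C\big[r_{j-1}\big(r_{j-1}-\mathbb E_C[r_j\mid\mathcal F_{j-1}]\big)\big]\le2\,\mathbb E_C[r_{j-1}-r_j].$$
Hence $\sum_j\mathbb E[Q_j(r_j-r_{j-1})^2]\le2\mathbb P(C)$. Squaring (2) and summing yields
$$\mathbb E[u^2\kappa]=\sum_j\mathbb E[Z_{j-1}\kappa_j]\le2\mathcal E(u)+4\mathbb P(C).$$
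Markov's inequality gives the second term.

*Case $\tau=\infty$ and $\kappa\le\Lambda$.* For every $t\ge0$,
$$t^2\mathbf 1\{t\le\Lambda\}\le1+2(t-1)+4\Lambda(\sqrt t-1)^2 .$$
So $\prod_{i\le j}L_i^2\mathbf 1\{L_i\le\Lambda\}e^{-4\Lambda\kappa_i}$ is a supermartingale starting at one. On $C$ we have $\prod_{i\le d}L_i=1/\mathbb P(C)$. Therefore $\mathbb P(C,\tau=\infty,\kappa\le\Lambda)\le e^{4\Lambda^2}\mathbb P(C)^2$. ∎

The second lemma bounds the margin when a factor is decisive. It is the source of the constant $1/\alpha$.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$, independent of the instance, such that for every $j$,*
$$\mathbb E\sum_a(h_a)_+\mathbf 1\{\mathbb P(C_a\mid\xi_{-j})\le\delta\}\le(\eta+\varepsilon)\,\mathbb E[\xi_jx_j(A^*)].$$

*Proof.* Condition on $\xi_{-j}$ throughout, and let $\zeta=\xi_j$ have law $\nu$. As a function of the value $t$ of $\zeta$, $\max_S\ell$ is convex and piecewise linear, with subgradient $x_j(A^*)$. Let $c(z)>0$ be its increase in slope at a kink $z$. Then $x_j(A^*)$ is a constant plus $\sum_zc(z)(\mathbf 1\{t>z\}+\theta_z\mathbf 1\{t=z\})$, where $\theta_z\in[0,1]$.

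Put $G(z)=\mathbb E[\zeta;\zeta>z]$ for $z\ge0$ and $G(z)=\mathbb E[-\zeta;\zeta<z]$ for $z<0$. Since $\mathbb E\zeta=0$,
$$\mathbb E[\zeta\,x_j(A^*)]\ge\sum_zc(z)G(z)\ge0. \tag{3}$$

The sets $I_a=\{t:h_a>0\}$ are disjoint open intervals, and $\mathbb P(C_a\mid\xi_{-j})=\nu(I_a)$. At a finite endpoint $z$ of a nonempty $I_a$, an action with a different slope ties with $a$ for the maximum. Hence $z$ is a kink, and
$$h_a(t)\le c(z)|t-z|\quad\text{on }I_a. \tag{4}$$

If $\zeta$ takes only two values, any $\delta$ below both probabilities makes the left side of the lemma zero. Otherwise choose $K_-<0<K_+$ with $\nu[K_-,K_+]>0$, with $G(K_\pm)>0$, and with
$$\mathbb E(\zeta-z)_+\le(\eta+\varepsilon)G(z)\ \ \text{for }z>K_+,\qquad\mathbb E(z-\zeta)_+\le(\eta+\varepsilon)G(z)\ \ \text{for }z<K_-. \tag{5}$$
For an unbounded tail, (5) follows from Assumption 2. If $\zeta$ has finite essential supremum $\bar z$, any $K_+\in[(1-\varepsilon)\bar z,\bar z)$ gives (5), because then $\zeta-z\le\varepsilon\zeta$. The lower tail is symmetric.

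By integrability, we can choose $\delta<\nu[K_-,K_+]$ so that
$$\mathbb E[|\zeta-z|;\zeta\in I]\le\tfrac\varepsilon2\,G(z)\quad\text{whenever }z\in[K_-,K_+]\text{ and }\nu(I)\le\delta. \tag{6}$$

Consider a nonempty $I_a$ with $\nu(I_a)\le\delta$. It cannot contain $[K_-,K_+]$.

- If it has an endpoint in $[K_-,K_+]$, charge it to that kink using (4) and (6). Each such kink is charged at most twice.
- Otherwise it lies in one tail. Charge it to its endpoint nearer zero using (4) and (5). Each such kink is charged at most once.

The total is at most $(\eta+\varepsilon)\sum_zc(z)G(z)$, and (3) completes the proof. One $\delta$ serves all laws because $\mathcal L$ is finite. ∎

The third lemma bounds the energy required by Lemma 1.

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and $u_a=\min\{(h_a)_+/\varepsilon,1\}$. Then $\sum_a\mathcal E(u_a)\le C_0/\varepsilon^2$ for an absolute constant $C_0$.*

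*Proof.* The functions $M_1=\ell(A^*)$ and $M_2=\ell(A^*)+\ell(B^*)$ are convex in $\xi$, with subgradients $s^1=x(A^*)$ and $s^2=x(A^*)+x(B^*)$. Put $R_j^i=(\xi_j'-\xi_j)\big(s^i_j(\xi^{(j)})-s^i_j(\xi)\big)$. By convexity,
$$0\le M_i(\xi^{(j)})-M_i(\xi)-s_j^i(\xi)(\xi_j'-\xi_j)\le R_j^i .$$
The factors are centered, so $\mathbb ER_j^i=2\,\mathbb E[\xi_js_j^i]$. By (1), $R_j=2R_j^1+R_j^2$ satisfies $\sum_j\mathbb ER_j\le8$. Let $v=x(A^*)-x(B^*)$, evaluated at $\xi$. Since $g=2M_1-M_2$,
$$|g(\xi^{(j)})-g(\xi)|\le|v_j(\xi_j'-\xi_j)|+R_j .$$

Let $D_j=\sum_a(u_a(\xi)-u_a(\xi^{(j)}))^2$ and $\psi(t)=\min\{|t|,1\}$. Suppose $|\xi_j|\le|\xi_j'|$. If $A^*$ is the same at $\xi$ and $\xi^{(j)}$, then
$$\varepsilon^2D_j\le\psi\big(g(\xi^{(j)})-g(\xi)\big)^2\le8\psi(v_j\xi_j')^2+2R_j .$$
If the two winners differ, comparing each with the other gives $\varepsilon^2D_j\le g(\xi)+g(\xi^{(j)})\le R_j^1$. As $D_j$ is symmetric in $\xi_j$ and $\xi_j'$,
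$$\varepsilon^2\sum_j\mathbb ED_j\le16\,\mathbb EX+32,\qquad X=\sum_j\psi(v_j\xi_j')^2 .$$

Condition on $\xi$, which fixes $v$. The Marcinkiewicz–Zygmund inequality and (1) give
$$\mathbb E\sqrt X\le\mathbb E\Big(\sum_jv_j^2\xi_j'^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum_jv_j\xi_j'\Big|\le2C$$
with $C$ absolute. Also $X$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean $\mu$. If $\mu\ge8$, Chebyshev's inequality gives $\mathbb P(X\ge\mu/2)\ge1/2$, and so $\mathbb E\sqrt X\ge\sqrt{\mu/8}$. Thus $\mu\le\max\{8,32C^2\}$. ∎

The last lemma gives uniform integrability. We first record two consequences of Assumption 2. Let $\Pi(z)=\mathbb E(\zeta-z)_+$, so that $\Pi'(z)=-\mathbb P(\zeta>z)$ almost everywhere.

For $1<\beta<\alpha$ and large $z$, we have $(\beta-1)\Pi(z)\le z\,\mathbb P(\zeta>z)$, so $z^{\beta-1}\Pi(z)$ is eventually nonincreasing. Hence the factors have finite moments of every order below $\alpha$.

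Likewise, for each $z_0>0$ there is $K$ with $\Pi(z)\le Kz\,\mathbb P(\zeta>z)$ for all $z\ge z_0$. Then $z^{1/K}\Pi(z)$ is nonincreasing there, and
$$\Pi(tz)\le Kt^{-1/K}z\,\mathbb P(\zeta>z)\qquad(z\ge z_0,\ t\ge1). \tag{7}$$

**Lemma 4.** *Consider the variables $\Psi(\xi)=\max_{x\in\mathcal X}\langle x,\xi\rangle$, where $\mathcal X$ is finite, $0\in\mathcal X$ and $\mathbb E\Psi(\xi)\le1$. They are uniformly integrable over all such $\mathcal X$, all $d$ and all choices of laws from $\mathcal L$.*

*Proof.* The function $\Psi$ is nonnegative, convex and subadditive. By Jensen's inequality, setting any fixed set of coordinates to zero keeps its mean at most one. Let $\xi_{\le j}$ keep only the first $j$ coordinates. Then $\Psi(\xi_{\le j})$ is a submartingale, and $\mathbb E\langle x,\xi_{\le j}\rangle_-=\mathbb E\langle x,\xi_{\le j}\rangle_+\le1$ for $x\in\mathcal X$.

Let $X_j=\max_{x\in\mathcal X}x_j\xi_j$, attained at a vector $x^j$ that depends only on the sign of $\xi_j$. We claim that
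$$\sum_j\mathbb P(X_j>5)\le1. \tag{8}$$
Otherwise some partial sum $\sum_{j\le k}\mathbb P(X_j>5)$ lies in $(1,2]$. Let $J$ be the first index with $X_j>5$. Then
$$1\ge\sum_{j\le k}\mathbb E[\Psi(\xi_{\le j});J=j]\ge5\,\mathbb P(J\le k)-\sum_{j\le k}\mathbb E\big[\langle x^j,\xi_{\le j-1}\rangle_-;X_j>5\big]\ge5(1-e^{-1})-2>1,$$
which is a contradiction.

Write $X_j=c_j^+(\xi_j)_++c_j^-(\xi_j)_-$. Since $\mathbb EX_j\le1$, the coefficients lie in $[0,2/\mathbb E|\xi_j|]$. Applying (7) at $z=5/c_j^\pm$ for the nonzero coefficients, and then (8), gives
$$\sum_j\mathbb E(X_j-5t)_+\le5Kt^{-1/K}\qquad(t\ge1),$$
where $K$ depends only on $\mathcal L$.

Finally, let $\tau$ be the first $j$ with $\Psi(\xi_{\le j})>s$. If $\Psi(\xi)>3s$ and every $X_j\le s$, then $\tau\le d$ and $\Psi(\xi-\xi_{\le\tau})>s$. Doob's inequality, independence and Markov's inequality bound the probability of this by $s^{-2}$. Hence $\mathbb P(\Psi>3s)\le s^{-2}+\sum_j\mathbb P(X_j>s)$. Integrating,
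$$\mathbb E(\Psi-3s)_+\le\frac3s+3\sum_j\mathbb E(X_j-s)_+,$$
which tends to zero uniformly as $s\to\infty$. ∎

*Proof of Proposition 1.* Fix $\varepsilon\in(0,1)$ and take $\delta$ from Lemma 2. Let $\mathcal D$ be the event that, for some $a$ and $j$, $C_a$ occurs and $\mathbb P(C_a\mid\xi_{-j})\le\delta$. Summing Lemma 2 over $j$ gives
$$\mathbb E[g;\mathcal D]\le(\eta+\varepsilon)\,\mathbb EU(A^*)\le\eta+\varepsilon .$$
Let $\mathcal B$ be the event that $\mathcal D$ fails and $h_a\ge\varepsilon$ for some $a$ with $p_a\le p$. Then
$$\sum_{a:\,p_a\le p}\Delta_a(S)\le\eta+2\varepsilon+\mathbb E[g;\mathcal B].$$
Apply Lemma 1 to each pair $(C_a,u_a)$ with $p_a\le p$. Lemma 3 and $\sum_ap_a\le1$ give
$$\mathbb P(\mathcal B)\le\frac1{\delta\Lambda}+\frac{2C_0\varepsilon^{-2}+4}\Lambda+e^{4\Lambda^2}p .$$
Choosing $\Lambda$ large and then $p$ small makes this arbitrarily small, uniformly over instances.

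By (1), $g\le1+\max_SU+U(a_1)_-$. Lemma 4 applies to both random terms, with $\mathcal X=\{x(a):a\in S\}$ and $\mathcal X=\{0,-x(a_1)\}$. So $\mathbb E[g;\mathcal B]\le\varepsilon$ for a suitable $p$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\emptyset\ne H\subseteq O$ with $|O|\le m$. Let $O_q$ contain each element of $O\setminus H$ independently with probability $q$, and put $\Phi(q)=\mathbb Ef(H\cup O_q)$. Differentiating this polynomial gives
$$q\,\Phi'(q)=\mathbb E\sum_{a\in O_q}\Delta_a(H\cup O_q). \tag{9}$$
If $H\subseteq S$ and $a\in S\setminus H$, then also
$$\Delta_a(S)\le\mathbb E\big(\ell(a)-\max_H\ell\big)_+=f(H\cup\{a\})-f(H). \tag{10}$$

**Lemma 5.** *For $\theta\in(0,1)$ and $q=1-e^{-(1-\theta)^2}$,*
$$F_m\ge\Phi(q)-\Big(f(O)-\min_OY\Big)\Big(\frac1{\theta^2m}+|H|\,e^{-\theta(1-\theta)m/|H|}\Big).$$

*Proof.* Draw $A_1,A_2,\dots$ from $\theta\,\mathrm{Unif}(H)+(1-\theta)\,\mathrm{Unif}(O)$. Let $N$ be an independent Poisson variable with mean $(1-\theta)m$. The actions of $O$ appear among the first $N$ draws independently, each with probability at least $q$. Hence $\mathbb Ef(H\cup\{A_1,\dots,A_N\})\ge\Phi(q)$.

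This set lies inside $\{A_1,\dots,A_m\}$ unless $N>m$ or the first $N$ draws miss an element of $H$. These events have probabilities at most $1/(\theta^2m)$ and $|H|e^{-\theta(1-\theta)m/|H|}$. On nonempty subsets of $O$, the value $f$ lies between $\min_OY$ and $f(O)$. ∎

*Lower bound.* Fix $\varepsilon\in(0,1)$ and take $p$ from Proposition 1. Let $O$ be an optimal portfolio, scaled so that $f(O)=1$. Start $H$ from any element of $O$, and add elements of $O$ as long as one of them raises $f(H)$ by more than $\varepsilon p$. Since $f\ge0$, this stops with $|H|\le1+1/(\varepsilon p)$.

Let $H\subseteq S\subseteq O$. At most $1/p$ actions of $S$ have $p_a>p$. By (10), those outside $H$ have total marginal value at most $\varepsilon$. Proposition 1 covers the other actions, so (9) gives
$$q\,\Phi'(q)\le\eta\,\Phi(q)+2\varepsilon .$$
Thus $(q^{-\eta}\Phi(q))'\le2\varepsilon q^{-1-\eta}$. Integrating from $q$ to $1$, with $\Phi(1)=1$, gives $\Phi(q)\ge q^\eta-2\varepsilon\log(1/q)$.

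The size of $H$ is bounded independently of $m$ and of the instance. So Lemma 5 with $\theta=\varepsilon$ yields
$$\liminf_m\mathcal R_m\ge q^\eta-2\varepsilon\log(1/q),\qquad q=1-e^{-(1-\varepsilon)^2}.$$
Letting $\varepsilon\to0$ proves the first claim.

*Upper bound.* For $\alpha=\infty$, it suffices that $F_m\le V_m$. Otherwise take $m$ actions with $Y=0$ whose residuals are independent copies of a variable $\zeta$ that attains $\alpha$. Then $f(S)=b_{|S|}$, where $b_k$ is the expected maximum of $k$ copies. This sequence is nondecreasing and concave. Under any policy, the expected number of distinct draws is at most $m(1-(1-1/m)^m)$. By Jensen's inequality,
$$F_m\le b_{k_m},\qquad k_m=\big\lceil m(1-(1-1/m)^m)\big\rceil=(1-1/e)m+O(1). \tag{11}$$
The sequence $b_k$ is asymptotic to $\Gamma(1-1/\alpha)$ times the $(1-1/k)$-quantile of $\zeta$, and so it is regularly varying with index $1/\alpha$ (Resnick 1987, Proposition 2.1). Hence $b_{k_m}/b_m\to(1-1/e)^{1/\alpha}$. ∎

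## Appendix C. Proof of Theorem 2

Write $U(a)=\langle x(a),\xi\rangle$ with $\xi$ standard Gaussian. We use three standard facts.

1. If $h$ is concave, then $r\mapsto\mathbb P(h(\xi)>r)$ is log-concave (Prékopa 1973).
2. Suppose the law of $X$ has relative entropy $D$ with respect to the standard Gaussian, and $\xi'$ is an independent standard Gaussian. Then $\rho X+\sqrt{1-\rho^2}\,\xi'$ has relative entropy at most $\rho^2D$ (Bakry et al. 2014, Theorem 5.2.1).
3. For such $X$, $\mathbb E\varphi(X)\le D+\log\mathbb Ee^{\varphi(\xi)}$. This is the Donsker–Varadhan inequality.

**Lemma 6.** *As $p\to0$, uniformly over Gaussian instances and portfolios with $|S|\ge2$,*
$$\sum_{a:\,p_a\le p}\Delta_a(S)\le\frac{1+o(1)}{2\log(1/p)}\,\mathbb E\max_SU .$$

*Proof.* Fix $\rho,\theta\in(0,1)$, and let $\tilde\xi=\rho\xi+\sqrt{1-\rho^2}\,\xi'$. The winner at $\xi$, evaluated at $\tilde\xi$, has expected desirability $f(S)-(1-\rho)\mathbb EU(A^*)$. On $C_a=\{h_a(\xi)>0\}$, its shortfall from the maximum at $\tilde\xi$ is $h_a(\tilde\xi)_-$. Therefore
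$$\sum_a\mathbb E[h_a(\tilde\xi)_-;C_a]\le(1-\rho)\,\mathbb E\max_SU. \tag{12}$$

Let $0<p_a\le p<1$. The margin $h_a$ is concave in $\xi$, and $\mathbb P(h_a>r)$ is positive near $r=0$. By fact 1, a supporting line at zero gives $\lambda$ with
$$\mathbb P(h_a>r)\le p_ae^{-\lambda r}\qquad\text{for all }r\in\mathbb R .$$
Letting $r\to-\infty$ shows that $\lambda>0$. Integrating over $r>0$ gives $\Delta_a(S)\le p_a/\lambda$. With $\beta=\lambda/(1-\theta)$, we also get
$$\mathbb Ee^{-\beta(h_a)_-}=\int_0^\infty\beta e^{-\beta r}\,\mathbb P(h_a>-r)\,dr\le p_a/\theta .$$

Given $C_a$, the law of $\xi$ has relative entropy $\log(1/p_a)$. Facts 2 and 3, with $\varphi=-\beta(h_a)_-$, give
$$\beta\,\mathbb E[h_a(\tilde\xi)_-\mid C_a]\ge(1-\rho^2)\log(1/p_a)-\log(1/\theta).$$
Take $\theta=1-\rho=(\log(1/p))^{-1/2}$. The right side is then at least $(2-o(1))(1-\rho)\log(1/p)$. Multiply by $p_a/\beta\ge(1-\theta)\Delta_a(S)$, sum over $a$, and apply (12). ∎

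*Upper bound.* Let $L=\log m$, and let $O$ be an optimal portfolio. If $\mathbb E\max_OU=0$, then $U$ is constant on $O$ and a single action is optimal. Otherwise scale so that $\mathbb E\max_OU=1$. It suffices to show that $V_m-F_m\le(\log\frac e{e-1}+o(1))/(2L)$.

Let $a_1$ maximize $Y$ on $O$, so that $f(O)\le Y(a_1)+1$. Each difference $U(a)-U(a_1)$ has positive part of mean at most one, and hence variance at most $2\pi$. An action with $Y(a)<Y(a_1)-L$ therefore satisfies $\mathbb E(\ell(a)-\ell(a_1))_+\le e^{-L^2/(4\pi)}$. Delete all such actions from $O$. This costs at most $me^{-L^2/(4\pi)}=o(1/L)$ and leaves $f(O)-\min_OY\le L+1$.

Start from $H=\{a_1\}$, and add elements of $O$ as long as one of them raises $f(H)$ by more than $L^4/m$. Then $|H|\le1+m/L^4$.

Set $p=L^6/m$, and let $H\subseteq S\subseteq O$. By (10), the actions of $S\setminus H$ with $p_a>p$ have total marginal value at most $L^{-2}$. By Lemma 6, the others have total at most $(1+o(1))/(2L)$. Integrating (9) gives
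$$\Phi(1)-\Phi(q)\le\frac{(1+o(1))\log(1/q)}{2L}.$$
Apply Lemma 5 with $\theta=1/L$. Its error term is $o(1/L)$, and $q\to1-1/e$. All estimates are uniform over instances, which proves the first bound. The second follows from $W_m\le\sigma\sqrt{2\log m}$.

*Sharpness.* For standard normal variables, with $\gamma$ denoting Euler's constant,
$$b_k=\sqrt{2\log k}-\frac{\log\log k+\log4\pi-2\gamma+o(1)}{2\sqrt{2\log k}}$$
(Cramér 1946, Section 28.6). For unit white noise on $m$ actions, (11) gives
$$V_m-F_m\ge b_m-b_{k_m}=\frac{\log\frac e{e-1}+o(1)}{\sqrt{2\log m}},$$
while $W_m=b_m\sim\sqrt{2\log m}$. ∎

## Appendix D. Proof of Theorem 3

*Achievability.* Let $n=|\mathcal A|$ and $2\le m<n$. The algorithm is invariant under scaling, so assume $V_m=1$. Constants $C$ below depend only on $\mathcal L$ and $\alpha$.

After step 1, $\mathbb E|U(a)|\le2$ as in (1), so Jensen's inequality gives $|x_j(a)|\le2/\mathbb E|\xi_j|$. Hence $Z=\max_a|\ell(a)|$ is at most $1+C\sum_j|\xi_j|$, and $\|Z\|_\beta\le Cd$ for a fixed $\beta\in(1,\alpha)$. Truncating at a level $B$ and applying Hoeffding's bound to all portfolios gives
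$$\mathbb E\max_S|\hat f(S)-f(S)|\le2(Cd)^\beta B^{1-\beta}+B\sqrt{2(n+1)/T}.$$
Polynomial $B$ and $T$ make this at most $\varepsilon/8$. Inexact sampling adds at most $Cd\tau$, which is at most $\varepsilon/8$ for polynomial $1/\tau$. This settles $m<m_0$, where enumeration takes polynomial time.

For larger $m$, sort the values in one simulation as $\ell_{(1)}\le\dots\le\ell_{(n)}$. Let $\pi_{\le i}$ be the probability that the policy gives to the lowest $i$ actions. The expected best of $m$ draws is
$$\ell_{(n)}-\sum_{i<n}(\ell_{(i+1)}-\ell_{(i)})\,\pi_{\le i}^{\,m}.$$
This is concave in $\pi$, and its second derivative along any segment of the simplex is at most $2m^2Z$ in absolute value. After $t$ Frank–Wolfe steps, the expected optimization error is therefore $O(m^2d/t)$ (Jaggi 2013, Theorem 1). Polynomially many steps reduce it to $\varepsilon/4$.

The output then has expected value at least $F_m-3\varepsilon/4$. Theorem 1 provides $m_0$ such that $F_m\ge(1-1/e)^{1/\alpha}-\varepsilon/4$ for $m\ge m_0$.

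*Hardness.* For every $c<1$, it is NP-hard to approximate set cover on $n$ elements within $c\log n$ (Dinur and Steurer 2014). Any ratio above the threshold is at least $(1-e^{-\lambda})^{1/\alpha}+\varepsilon'$ for some $\lambda>1$ and $\varepsilon'>0$. Suppose an algorithm achieves this ratio.

Take a system of nonempty sets on $n$ elements that has a cover of size $k$. Form $R=R_0n^{\lceil20\alpha\rceil}$ disjoint copies, where $R_0$ is a large constant. Give each of the $Rn$ elements an independent copy $\zeta_j$ of a variable that attains $\alpha$. The actions are the sets, $\ell(a)=\sum_{j\in a}\zeta_j$, and $m=Rk$. Let $N(S)$ be the number of elements that $S$ covers. We claim that
$$|f(S)-b_{N(S)}|=o(b_{Rn})\quad\text{as }R_0\to\infty,\text{ uniformly over systems and }S. \tag{13}$$

Let $Z_r$ be the second-largest $|\zeta_j|$ in copy $r$, or zero if $n=1$, and let $Z^*=\max_rZ_r$. Let $X$ be the largest $\zeta_j$ among covered elements, and fix $a_0\in S$. Then
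$$X-nZ^*-|\ell(a_0)|\le\max_S\ell\le X+nZ^* .$$
The upper bound holds because each set has at most one term larger than $Z^*$ in absolute value. For the lower bound, use a set containing the maximizing element if $X>Z^*$, and use $a_0$ otherwise.

With $\beta=3\alpha/4$, we have $Z_r^{2\beta}\le\sum_{i\ne j}|\zeta_i\zeta_j|^\beta$, summed within copy $r$. Hence $\mathbb EZ^*\le C(Rn^2)^{2/(3\alpha)}$. The left side of (13) is therefore at most $Cn^{7/3}R^{2/(3\alpha)}\le CR^{47/(60\alpha)}$. Since $b_{Rn}\ge b_R=R^{1/\alpha+o(1)}$, the claim follows.

A full cover is feasible, so $V_m\ge(1-o(1))b_{Rn}$. By (13) and the regular variation of $b_k$, the algorithm's output has $N(S)\ge(1-e^{-\lambda})Rn$ once $R_0$ is large.

Suppose the output uses $k_r$ sets in copy $r$ and leaves a fraction $u_r$ of that copy uncovered. The average of $k_r/k$ is at most one, and the average of $u_r$ is at most $e^{-\lambda}$. Some copy therefore satisfies
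$$u_r\le e^{-\lambda}\big(1-\lambda(k_r/k-1)\big)\le e^{-\lambda k_r/k}. \tag{14}$$
The first inequality forces $1\le k_r\le2k$. Select these $k_r$ sets in the original system, and repeat on the uncovered elements, which still have a cover of size at most $k$.

Before the last round at least one element is uncovered, so by (14) at most $(k/\lambda)\log n$ sets have been selected. The final cover has at most $k(2+\lambda^{-1}\log n)$ sets. Trying every $k$, and solving instances with bounded $n$ exactly, approximates set cover within $c\log n$ for some $c<1$. Hence P = NP.

A randomized algorithm with the stated expected ratio reaches $(1-e^{-\lambda})^{1/\alpha}+\varepsilon'/2$ with probability at least $\varepsilon'/2$. Condition (14) can be checked directly, so repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
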